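\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Pto}{\xrightarrow{P}}
\newcommand{\Dto}{\xrightarrow{D}}

\title{Inference After Adaptive Sampling for Longitudinal Data\\
Without Exploration, Smoothness, or Policy Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

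\begin{document}
\maketitle

\begin{abstract}
\noindent Digital intervention trials often assign treatments with an algorithm that learns from all users at once, which makes the users' trajectories dependent. Zhang, Janson and Murphy proved that Z-estimators on such data are asymptotically normal with an adaptive sandwich variance. They require policies that are bounded away from zero, Lipschitz in their parameters, and convergent, over a fixed horizon. We prove their theorem without the first two requirements. This covers greedy algorithms and unclipped Thompson sampling with continuous states, for which we also give a consistent variance estimator. We then remove the other two requirements by centering at the estimand under the policies actually used. Suppose the algorithm reads the data through $k$ adaptively chosen sums, each perturbed by Gaussian noise of standard deviation $s$, and each user's centered contribution has norm at most $B$. For every such algorithm and every sample size, a standardized error vector is within $Ck^{3/2}B/s$ of the standard normal law in total variation. This yields confidence regions for $n$ users and $T=o(n^{1/4})$ decision times, with noise of smaller order than $\sqrt n$. For fixed $k$, the requirement $s/B\to\infty$ is sharp.
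\end{abstract}

\section{Introduction}

In a mobile health trial, each user receives a long sequence of treatment decisions, and these are often made by an online reinforcement learning algorithm. One user's data are noisy, so many algorithms pool across users. Afterwards the investigators need confidence intervals for treatment effects and other quantities. Pooling complicates this analysis, because each user's treatments depend on everyone's earlier outcomes. Moreover, treatments can have delayed effects, and neither the algorithm's model nor the analyst's can be assumed correct.

Zhang, Janson and Murphy \cite{ZJM} developed a theory of Z-estimation for this setting. They showed that the usual sandwich variance can be too small and derived the correct one. They name as its main limitation that the policies must be smooth in their parameters and must explore at a fixed minimum rate. Greedy, $\epsilon$-greedy and standard Thompson sampling algorithms are therefore excluded. The theory also requires the policies to converge to a deterministic target. Later work showed that common algorithms can violate this requirement, and that estimators can then have random limits \cite{ZCTM}. It is natural to ask what inference remains possible after running these algorithms.

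\subsection{Our Contribution}

\begin{enumerate}
\item \textbf{The Adaptive Sandwich Variance Without Exploration or Smoothness.} Theorem~\ref{thm:target} reaches the conclusion of \cite{ZJM}, for the same estimator and estimand, under strictly weaker hypotheses. Policies may be deterministic and discontinuous. For linear greedy and Thompson sampling algorithms the variance correction is an integral over the decision boundary, and it can be estimated with no exploration (Proposition~\ref{prop:greedy}).

\item \textbf{A Gaussian Pivot Without a Target Policy.} Theorem~\ref{thm:pivot} shows that the stacked estimator, centered at its value under the realized policies and standardized by a Cholesky factor, is asymptotically standard normal. The algorithm must read its estimates at finite resolution, but may turn them into policies in any way. The resulting intervals are valid at ties and near ties. Tabular $\epsilon$-greedy algorithms need no modification.

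\item \textbf{A Finite-Sample Bound for Growing Horizons.} Theorem~\ref{thm:tv} gives the total variation bound stated in the abstract. It has no exploration, mixing, nondegeneracy or policy complexity assumption, and it is polynomial in the horizon. Proposition~\ref{prop:sharp} shows that its noise requirement is necessary, and that our worst-case critical value is correct to within one degree of freedom.
\end{enumerate}

\section{Preliminaries}

We use the model of \cite{ZJM}. There are $n$ users, $T$ decision times and a finite action set $\A$. The potential states and outcomes
\[
D^{(i)}=\big\{S_t^{(i)}(a_{1:t-1}),\,Y_t^{(i)}(a_{1:t}):a_{1:t}\in\A^t,\ t\le T\big\}
\]
are i.i.d.\ across users and arbitrarily dependent over time. A user's observed history is $H_t=(S_r,A_r,Y_r)_{r\le t}$, and $X_t=(H_{t-1},S_t)$. For an action sequence $a$, let $H_t(a)$ and $X_t(a)$ be the corresponding potential histories, which are functions of $D$.

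A policy $\pi_t(j,x)$ gives the probability of action $j$ when $X_t=x$. The algorithm forms $\hat\pi_t$ from $H_{t-1}^{(1:n)}$ and an independent random seed. It selects $A_t^{(i)}$ by applying the quantile function of $\hat\pi_t(\cdot,X_t^{(i)})$ to a fresh uniform variable $U_t^{(i)}$. Running a deterministic sequence $\pi=\pi_{1:T}$ on the same $(D^{(i)},U^{(i)})$ produces i.i.d.\ trajectories, whose expectation we denote by $\E_\pi$.

For a function $f$ of $H_t$, a sequence $a\in\A^t$ and $0\le r\le t$, put
\[
f_a=f(H_t(a)),\qquad w^\pi_{a,r}=\prod_{q=r+1}^t\pi_q(a_q,X_q(a)),\qquad
\|f\|=\max_a\big(\E|f_a|^2\big)^{1/2}.
\]
Then $\E_\pi f=\sum_a\E[f_aw^\pi_{a,0}]$. We write $\E_{\hat\pi}f$ for this function of $\pi$ evaluated at $\hat\pi$. It is the mean for a new user treated with the realized policies. Finally, $\PP_n$ is the average over observed trajectories, $|\cdot|$ is the Euclidean norm, $x^{\otimes2}=xx^\top$, and $\chi_{k,1-\alpha}$ is the square root of the $1-\alpha$ quantile of $\chi_k^2$. All maps and suprema are assumed measurable.

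\section{Problem Statement}

\subsection{Inference Objective}

The analyst chooses an estimating function $\psi(H_T;\theta)$. Let $\theta(\pi)$ solve $\E_\pi\psi(H_T;\theta)=0$. If $\hat\pi$ converges to a target $\pi^*$, the estimand of \cite{ZJM} is $\theta^*=\theta(\pi^*)$. We also consider the \emph{realized estimand} $\theta(\hat\pi)$, which describes the intervention that the trial delivered and is defined without any target.

After time $t<T$ the algorithm fits $\hat\beta_t\in\R^{d_t}$ using an estimating function $\phi_t(H_t;\beta_t)$. Set $\beta_T=\theta$ and $\phi_T=\psi$, and stack:
\[
b=\beta_{1:T}\in\R^k,\qquad g(H_T;b)=\big(\phi_t(H_t;\beta_t)\big)_{t\le T},\qquad
\Phi(\pi,b)=\E_\pi g(\cdot\,;b).
\]

\begin{remark}[When the Realized Estimand is Not Random]
If the analyst's model is correct, in the sense that one root serves for all policies, then $\theta(\hat\pi)$ is the model parameter. In Theorems~\ref{thm:pivot} and~\ref{thm:tv}, $\psi$ may also contain the realized action probabilities. Where overlap permits, weighting $\psi$ toward a fixed evaluation policy makes the estimand nonrandom under misspecification as well.
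\end{remark}

\subsection{Algorithms with a Target Policy}

Here $T$ and the law of $D$ are fixed, as is a policy class $\Pi=\Pi_1\times\dots\times\Pi_T$. Call a class $\F$ of functions of $H_t$ \emph{admissible} if it has an envelope $F$ with $\|F\|<\infty$ and, for all $a\in\A^t$ and $0\le r\le t$, the class $\{f_aw^\pi_{a,r}:f\in\F,\pi\in\Pi\}$ is Donsker for the law of $D$.

\begin{condition}[Convergent Policies]\label{c:pol}
The classes $\{\pi_t(j,X_t(a)):\pi\in\Pi\}$ are Donsker, $\PP(\hat\pi\in\Pi)\to1$, and there is $\pi^*\in\Pi$ with $\|\hat\pi_t(j,\cdot)-\pi_t^*(j,\cdot)\|\Pto0$ for all $t,j$.
\end{condition}

\begin{condition}[Estimating Functions]\label{c:est}
We have $\PP_ng(\cdot\,;\hat b)=o_P(n^{-1/2})$ and $\hat b\Pto b^*$, where $\Phi(\pi^*,b^*)=0$. For each $t$, the coordinates of $\phi_t(\cdot\,;\beta_t)$ for $\beta_t$ near $\beta_t^*$ form an admissible class. Also $\|g(\cdot\,;b)-g(\cdot\,;b^*)\|\to0$ as $b\to b^*$.
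\end{condition}

\begin{condition}[Differentiability in Mean]\label{c:diff}
For an invertible matrix $J$,
\[
\Phi(\hat\pi,\hat b)=J(\hat b-b^*)+o_P\big(n^{-1/2}+|\hat b-b^*|\big).
\]
\end{condition}

For parametric policies $\hat\pi=\pi(\hat\beta_{1:T-1})$, Condition~\ref{c:diff} holds if the deterministic map $b\mapsto\Phi(\pi(\beta_{1:T-1}),b)$ has an invertible derivative at $b^*$. Averaging over states can make this map differentiable even when the policy is an indicator.

\subsection{Algorithms without a Target Policy}\label{sec:messages}

We now let everything, including the law of $D$, depend on $n$. After time $t$ the algorithm reads a \emph{message} $M_t$ about the data. The policy $\hat\pi_t$ is an arbitrary function of $M_{<t}$, and the statistic computed at time $t$ may also depend on $M_{<t}$.

For a fixed message sequence $m$, the \emph{frozen experiment} runs the algorithm as though it had read $m$. It uses deterministic policies $\pi(m)$, so its trajectories are i.i.d. A superscript $m$ marks quantities computed in it. The next two conditions concern general estimators.

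\begin{condition}[Messages]\label{c:msg}
For $t<T$, given all $(D^{(i)},U^{(i)})$ and $M_{<t}$, the message $M_t$ has density $q_t(\cdot\mid\hat\beta_t,M_{<t})$ with respect to a $\sigma$-finite measure $\nu_t$. Each map $\beta\mapsto q_t(m_t\mid\beta,m_{<t})$ is log-concave.
\end{condition}

We measure the resolution of the messages by
\[
N(R)=\prod_{t<T}\ \sup_{x,\,m_{<t}}\int\sup_{|\beta-x|\le R/\sqrt n}q_t(m_t\mid\beta,m_{<t})\,d\nu_t(m_t).
\]
If $M_t$ reports which cell of a partition into convex sets contains $\hat\beta_t$, the $t$th factor is at most the number of cells. This describes $\epsilon$-greedy with finitely many states, where $M_t$ lists the best estimated action in each state. If $M_t$ is $\hat\beta_t$ rounded to a grid of mesh $\eta/\sqrt n$, or $\hat\beta_t$ plus $\N(0,\eta^2I/n)$ noise, the factor is at most $(2+2R/\eta)^{d_t}$.

\begin{condition}[Centering and Scaling Under Frozen Policies]\label{c:frozen}
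We are given vectors $b(m)$, with last block $\theta(\pi(m))$, and positive definite matrices $\Omega(m)$ with $\|\Omega(m)\|_\op\le\Lambda^2$. The first $t$ blocks of $b(m)$ and the leading $t\times t$ blocks of $\Omega(m)$ depend only on $m_{<t}$.
\end{condition}

Let $L(m)$ be the lower triangular Cholesky factor of $\Omega(m)$, let $\xi\sim\N(0,I_k)$, and put
\[
Z^m=\sqrt n\,L(m)^{-1}\big(\hat b^m-b(m)\big),\qquad
\varepsilon_n=\sup_m\ \sup_{\mathcal C\text{ convex}}\big|\PP(Z^m\in\mathcal C)-\PP(\xi\in\mathcal C)\big|.
\]

\begin{remark}[The Quantity $\varepsilon_n$ Concerns Only i.i.d.\ Data]
For Z-estimators, $b(m)$ is the population root and $\Omega(m)$ is the ordinary stacked sandwich variance. Take least squares with bounded data, fixed $k$, and population Gram matrices and $\Omega(m)$ whose eigenvalues are uniformly bounded below. Along any sequence $m_n$, the Lindeberg--Feller and Slutsky theorems give $Z^{m_n}\Dto\xi$. Such convergence is uniform over convex sets \cite{Rao}, so $\varepsilon_n\to0$. Likewise, the law of large numbers makes the sandwich estimator consistent uniformly in $m$.
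\end{remark}

When the statistics are sums, we can allow much finer resolution and drop nondegeneracy.

\begin{condition}[Perturbed Sums]\label{c:sums}
For $t\le T$ and some $s>0$,
\[
M_t=\sum_{i=1}^nh_t\big(H_t^{(i)};M_{<t}\big)+s\zeta_t\in\R^{d_t},
\]
where $\zeta=\zeta_{1:T}\sim\N(0,I_k)$ is independent of all $(D^{(i)},U^{(i)})$. In each frozen experiment, the stacked vector $h=h_{1:T}$ has mean $\mu(m)$ and covariance $\Sigma(m)$, and $|h-\mu(m)|\le B$ almost surely.
\end{condition}

The analyst computes the last message $M_T$. Greedy, upper confidence bound, Boltzmann and Thompson sampling algorithms built on least squares use the data only through sums, namely the entries of the normal equations. With bounded data they satisfy Condition~\ref{c:sums} once these sums are perturbed.

\section{Related Work}

The closest works are \cite{ZJM} and its sequel \cite{ZCTM}, whose normality results require smooth policies. The survey \cite{Gazi} notes this restriction. Ganesaraman and Kosorok \cite{GK} treat pooled online V-learning, including inference for the value of the learned policy. They assume a Markov model, correctly specified value functions, and convergent logistic policies bounded away from zero. Mean-field central limit theorems such as \cite{GG} are also related, and assume differentiable dynamics.

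For contextual bandits, misspecified models have been handled with convergent policies \cite{GX} and, by variance stabilization, without them \cite{Leiner}. Batchwise standardization gives a pivot for batched bandits \cite{ZJM20}, and conditional inference is developed in \cite{CA}. These methods rely on each round bringing new independent units. Here the same users appear in every round, and a later policy changes the law of later statistics through their earlier histories. Our pivot extends batchwise standardization to this case.

Fixing a transcript and then summing over transcripts is a standard device in adaptive data analysis \cite{Dwork}, and $\log N(R)$ is a local form of maximal leakage \cite{EGI}. That literature mainly bounds errors. With noise larger than the sampling error, it achieves errors of order $k^{1/4}/\sqrt n$ \cite{Bassily}, against our worst-case width $\sqrt{k/n}$. We instead identify the error distribution under negligible noise. The papers \cite{RZ,WLF} take the queries to be jointly Gaussian, and the conditioning argument for adaptive queries of a Gaussian vector is well known; see for example \cite{Bolthausen}. Our contribution is the approximation of the non-Gaussian adaptive experiment by the Gaussian one, uniformly over algorithms. Tian and Taylor \cite{TT} transfer central limit theorems through randomized selection for conditional inference.

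We also borrow several tools. Our local limit lemma combines Cram\'er's exponential tilting with a tail argument of Banaszczyk \cite{Ban}. The worst-case critical value is of Scheff\'e type, as in \cite{Berk}, and our pretest follows the idea of moment selection \cite{AS}. Differentiating a threshold rule into a boundary integral is classical \cite{KP}, and dynamic designs with a fixed threshold and independent trajectories are studied in \cite{Threshold}.

\section{Main Results}

\subsection{Ideas Behind the Proofs}

The proof in \cite{ZJM} divides by the action probabilities, which requires exploration. For Theorem~\ref{thm:target} we expand the indicator that a user follows an action sequence into its probability plus $T$ conditionally centered terms. Each term is bounded by one, so it can be compared with a Rademacher variable and no division is needed.

The other two theorems start from an exact identity. Let $W=(D^{(i)},U^{(i)})_{i\le n}$. When $M_{<t}=m_{<t}$, the adaptive and frozen experiments agree through time $t$. The chain rule for the law of $M$ given $W$ therefore yields, for every $f\ge0$,
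\begin{equation}\label{eq:freeze}
\E f(W,M)=\int\E\Big[f(W,m)\prod_tq_t\big(m_t\mid\hat\beta_t^m,m_{<t}\big)\Big]\,d\nu(m),
\qquad \nu=\bigotimes_t\nu_t.
\end{equation}
The inner expectation involves only i.i.d.\ trajectories. If we replace the frozen errors by Gaussian ones, the Cholesky-standardized error is exactly $\N(0,I_k)$, whatever the algorithm. The work is to control this replacement after integration over $m$.

\subsection{Formal Statement of Results}

\begin{theorem}[Asymptotic Normality Without Exploration or Smoothness]\label{thm:target}
Assume Conditions~\ref{c:pol} and~\ref{c:est}, and let $\Sigma=\E_{\pi^*}g(\cdot\,;b^*)^{\otimes2}$. Then $\sqrt n\,\Phi(\hat\pi,\hat b)\Dto\N(0,\Sigma)$ and $\PP_ng(\cdot\,;\hat b)^{\otimes2}\Pto\Sigma$. Moreover:
\begin{enumerate}
\item[(i)] Under Condition~\ref{c:diff}, $\sqrt n(\hat b-b^*)\Dto\N(0,J^{-1}\Sigma J^{-\top})$.
\item[(ii)] Suppose instead that $\theta(\hat\pi)\Pto\theta^*$, and that $\partial_\theta\E_\pi\psi(\cdot\,;\theta)$ exists on a fixed neighborhood of $\theta^*$ for $\pi\in\Pi$ and tends to an invertible $\dot\Psi$ as $(\pi,\theta)\to(\pi^*,\theta^*)$. Then, with $\Sigma_{TT}$ the last diagonal block of $\Sigma$,
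\[
\sqrt n\big(\hat\theta-\theta(\hat\pi)\big)\Dto\N\big(0,\dot\Psi^{-1}\Sigma_{TT}\dot\Psi^{-\top}\big).
\]
\end{enumerate}
\end{theorem}

The last diagonal block of the variance in (i) is the adaptive sandwich variance of \cite{ZJM}. Part (ii) needs no rate of policy convergence. It applies to nonparametric policies by taking $b=\theta$.

\begin{proposition}[Comparison with the Earlier Theorem]\label{prop:contain}
The hypotheses of the asymptotic normality theorem of \cite{ZJM} imply Conditions~\ref{c:pol}--\ref{c:diff}.
\end{proposition}

\begin{theorem}[Gaussian Pivot Without a Target Policy]\label{thm:pivot}
Assume Conditions~\ref{c:msg} and~\ref{c:frozen}, and let $Z=\sqrt n\,L(M)^{-1}(\hat b-b(M))$. For every $r>0$,
\begin{equation}\label{eq:pivot}
\sup_{\mathcal C\text{ convex}}\big|\PP(Z\in\mathcal C)-\PP(\xi\in\mathcal C)\big|
\le2\varepsilon_nN(\Lambda r)+\PP(|\xi|>r).
\end{equation}
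For any events $E_m$ determined by $W$,
\begin{equation}\label{eq:events}
\PP(E_M)\le N(\Lambda r)\sup_m\PP(E_m)+\PP(|Z|>r).
\end{equation}
\end{theorem}

For fixed $k$ and $\Lambda$, it follows that $Z\Dto\N(0,I_k)$ if $\varepsilon_nN(R)\to0$ for each $R$. When $\varepsilon_n\to0$, this allows any bounded number of convex cells. It also allows rounding at mesh $\eta_n/\sqrt n$ with $\eta_n\to0$, provided $\varepsilon_n\eta_n^{-k}\to0$.

For the next theorem, let $L(m)$ instead be the Cholesky factor of $K(m)=n\Sigma(m)+s^2I_k$. Let $\lambda\ge0$ be a lower bound on the eigenvalues of all $\Sigma(m)$; the value $\lambda=0$ is allowed. Put
\[
\rho=\frac{B}{\sqrt{n\lambda+s^2}},\qquad
\kappa=2^{k/2}\exp\Big(-\frac{s^2}{4096B^2}\Big).
\]

\begin{theorem}[Finite-Sample Gaussian Approximation]\label{thm:tv}
Assume Condition~\ref{c:sums}, and let $Z=L(M)^{-1}(M-n\mu(M))$. There is a universal constant $C$ such that, for all $n$, $T$, environments and algorithms,
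\[
d_{\mathrm{TV}}\big(Z,\N(0,I_k)\big)\le C\min\Big\{k^{3/2}\rho+\kappa,\ \frac{k^{3/2}B}{s}\Big\}.
\]
\end{theorem}

\begin{corollary}[Confidence Regions for Growing Horizons]\label{cor:grow}
Suppose the bound in Theorem~\ref{thm:tv} tends to zero and $k^2/n\to0$. Let $\hat K=n\hat\Sigma+s^2I_k$, where $\hat\Sigma$ is the empirical covariance of the vectors $h(H_T^{(i)};M)$. Then
\[
\PP\Big\{(M-n\mu(M))^\top\hat K^{-1}(M-n\mu(M))\le\chi^2_{k,1-\alpha}\Big\}\to1-\alpha.
\]
In particular, suppose these assumptions hold with $h_T=\psi(\cdot\,;\theta(\pi(m)))$. Let $u(\theta)=n\PP_n\psi(\cdot\,;\theta)+s\zeta_T$, and let $\hat\Sigma_\psi(\theta)$ be the empirical covariance of $\psi(\cdot\,;\theta)$. Then
\[
\Big\{\theta:\ u(\theta)^\top\big(n\hat\Sigma_\psi(\theta)+s^2I\big)^{-1}u(\theta)\le\chi^2_{k,1-\alpha}\Big\}
\]
contains $\theta(\hat\pi)$ with probability at least $1-\alpha-o(1)$.
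\end{corollary}

With boundedly many uniformly bounded statistics per decision time, $k=O(T)$ and $B=O(\sqrt T)$, so the bound is $O(T^2/s)$. For $T=o(n^{1/4})$ we may take $T^2\ll s\ll\sqrt n$, which perturbs each average by $o_P(n^{-1/2})$. If $\lambda$ is bounded below, $s/T\to\infty$ is enough in this range. By comparison, the maximal inequalities of \cite{ZJM} carry the factor $\pi_{\min}^{-(T-1)}$, where $\pi_{\min}$ is the minimum action probability.

\subsection{Cases in which the Standard Critical Value Can Be Used}

Return to Theorem~\ref{thm:pivot}, with $\theta$ scalar and $k,\Lambda$ fixed. Let $\sigma^2(m)$ be the last diagonal entry of $\Omega(m)$, let $\hat\sigma^2$ be the ordinary sandwich estimator, and put $\mathrm{CI}(c)=[\hat\theta\pm c\hat\sigma/\sqrt n]$. The standard critical value is $\chi_{1,1-\alpha}$.

\begin{corollary}[Confidence Intervals]\label{cor:ci}
Suppose $N(R)\{\varepsilon_n+\sup_m\PP(|\hat\sigma^m/\sigma(m)-1|>x)\}\to0$ for all $R,x>0$. Then $\liminf_n\PP\{\theta(\hat\pi)\in\mathrm{CI}(c)\}\ge1-\alpha$ in each of the following cases.
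\begin{enumerate}
\item[(i)] $c=\chi_{k,1-\alpha}$.
\item[(ii)] $c=\chi_{1,1-\alpha}$, and $\Omega(M)$ converges in probability to a positive definite constant. The limiting coverage is then exactly $1-\alpha$.
\item[(iii)] The messages are cells of convex partitions, and $c=\chi_{1,1-\alpha}$ if $\hat\Delta>r_n$ and $c=\chi_{k,1-\alpha}$ otherwise. Here $r_n\to\infty$ is arbitrary and
$\hat\Delta=\sqrt n\min_{t<T}\operatorname{dist}(\hat\beta_t,\text{complement of its cell})$.
\end{enumerate}
\end{corollary}

The environment may change with $n$, so the corollary includes near ties. If the population margins between actions are bounded away from zero and $r_n=o(\sqrt n)$, the interval in (iii) is the ordinary Wald interval with probability tending to one.

\section{Examples}

\subsection{Greedy Algorithms and Thompson Sampling}

Let $\A=\{0,1\}$ and $S_t=(1,\tilde S_t)$, and fix $\pi_1$. For $t\ge2$, let $\tau_t$ be the subvector of $\beta_{t-1}$ that models the treatment effect, and take
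\begin{equation}\label{eq:ts}
\hat\pi_t(1,X_t)=p_0+(1-2p_0)\,\PP_{\xi_t}\big\{(\hat\tau_t+\Gamma_t\xi_t)^\top S_t>0\big\}.
\end{equation}
Here $0\le p_0<1/2$, the probability is over a standard normal vector $\xi_t$, and $\Gamma_t=O_P(n^{-1/2})$ is any matrix computed from past data. The choice $\Gamma_t=0$ gives greedy and $\epsilon$-greedy algorithms. Taking $p_0=0$ and $\Gamma_t\Gamma_t^\top$ equal to the posterior covariance gives Gaussian Thompson sampling.

Define $b^*$ and $\pi^*$ recursively from the population estimating equations and \eqref{eq:ts} with $\Gamma_t=0$. We assume the following for $2\le t\le T$.
\begin{enumerate}
\item[(E1)] The function $g$ is affine in $b$ with bounded coefficients, as for least squares with bounded data, and $J_0=\E_{\pi^*}\partial_bg$ is invertible.
\item[(E2)] For each $a$, the vector $\tilde S_t(a)$ is bounded and has a bounded density. Each pair $(\tilde S_r(a),\tilde S_t(a))$ with $2\le r<t$ also has a bounded density.
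\item[(E3)] The slope part $\tilde\tau_t^*$ of $\tau_t^*$ is nonzero. Let $\mathcal B_t=\{v:\tau_t^{*\top}(1,v)=0\}$. Under $\pi^*$ with $A_t$ set to $j$, let $f_{t,j}(v)$ be $\E[g(H_T;b^*)\mid\tilde S_t=v]$ times the density of $\tilde S_t$. For $j=0,1$, this has a bounded version that is continuous at almost every point of $\mathcal B_t$.
\end{enumerate}

\begin{proposition}[Boundary Correction]\label{prop:greedy}
Under (E1)--(E3), Conditions~\ref{c:pol}--\ref{c:diff} hold. The matrix $J$ is obtained from $J_0$ by adding, to the columns of each $\tau_t$, the surface integral
\[
V_t=\frac{1-2p_0}{|\tilde\tau_t^*|}\int_{\mathcal B_t}(f_{t,1}-f_{t,0})(v)\,(1,v)^\top\,d\mathrm{vol}(v).
\]
Let $\omega_\delta(u)=\one\{0<u\le\delta\}-\one\{-\delta<u\le0\}$. If $\delta\to0$ and $\sqrt n\,\delta\to\infty$, then
\[
\hat V_t=\delta^{-1}\PP_n\big[g(H_T;\hat b)S_t^\top\omega_\delta(\hat\tau_t^\top S_t)\big]\Pto V_t.
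\]
\end{proposition}

Together with $\PP_n\partial_bg$ and $\PP_ng(\cdot\,;\hat b)^{\otimes2}$, this gives a consistent adaptive sandwich estimator, even if every action after the first is deterministic. The formula for $V_t$ does not involve $\Gamma_t$. Thus greedy and Thompson sampling algorithms lead to the same limit law.

\subsection{Necessity of the Noise and of the Larger Critical Value}

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] For every fixed $s>0$ there is a sequence of experiments satisfying Condition~\ref{c:sums}, with $T=k=2$, $B=3$ and $\Sigma(m)\to I_2$ uniformly, for which $|Z|^2$ does not converge in distribution to $\chi_2^2$.
\item[(ii)] For every $k\ge2$ and $c<\chi_{k-1,1-\alpha}$ there is a greedy algorithm with $T=2$ satisfying the assumptions of Corollary~\ref{cor:ci} for which $\mathrm{CI}(c)$ has limiting coverage below $1-\alpha$.
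\end{enumerate}
\end{proposition}

For fixed $k$, Theorem~\ref{thm:tv} and part (i) locate the threshold. The pivot holds for all algorithms when the noise is large compared with one user's contribution, and it can fail at any fixed noise level.

\section{Discussion}

Neither exploration nor smooth policies are needed for the adaptive sandwich formula. Without a target policy the estimator may have a random limit, but it still estimates the realized estimand, and the stacked error still has a Gaussian pivot.

Some limitations remain. At ties, Thompson sampling and greedy algorithms with continuous states are covered only after their statistics are rounded or perturbed. The worst-case critical value grows like $\sqrt k$. Proposition~\ref{prop:sharp} shows that this is unavoidable for intervals $\mathrm{CI}(c)$ with a constant $c$, but other constructions may do better for a given algorithm. We do not claim that the range $T=o(n^{1/4})$ is optimal. The constants are not optimized, and we have not studied small-sample performance.

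\subsection*{Overview of Appendices}
\begin{itemize}
\item \textbf{Appendix~\ref{app:target}:} Theorem~\ref{thm:target} and Proposition~\ref{prop:contain}.
\item \textbf{Appendix~\ref{app:pivot}:} Theorem~\ref{thm:pivot} and Corollary~\ref{cor:ci}.
\item \textbf{Appendix~\ref{app:tv}:} a local limit lemma, Theorem~\ref{thm:tv} and Corollary~\ref{cor:grow}.
\item \textbf{Appendix~\ref{app:ex}:} Propositions~\ref{prop:greedy} and~\ref{prop:sharp}.
\end{itemize}

\appendix

\section{Results with a Target Policy}\label{app:target}

We use the following facts about a Donsker class $\mathcal V$ with a square integrable envelope \cite[Sections 2.3 and 2.10]{VW}. It is totally bounded in $L_2$. The classes $\{|v-v'|\}$ and $\{(v-v')^2\}$, for $v,v'\in\mathcal V$, are Glivenko--Cantelli. For independent Rademacher signs $\epsilon_i$,
\begin{equation}\label{eq:rad}
\lim_{\delta\to0}\limsup_n\E\sup_{\|v-v'\|_2<\delta}\Big|n^{-1/2}\sum_i\epsilon_i(v-v')(D^{(i)})\Big|=0.
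\end{equation}

\begin{lemma}[Coupling with the Target Experiment]\label{lem:couple}
Let $\F$ be an admissible class of functions of $H_t$, and assume Condition~\ref{c:pol} through time $t$. Let $\GG_n^*$ be the empirical process of the i.i.d.\ trajectories generated by $\pi^*$ from the same $(D^{(i)},U^{(i)})$. Then
\[
\sup_{f\in\F}\big|\sqrt n(\PP_n-\E_{\hat\pi})f-\GG_n^*f\big|\Pto0.
\]
On $\F$, the process $\GG_n^*$ is uniformly $O_P(1)$ and asymptotically $\|\cdot\|$-equicontinuous. The fraction of users whose two trajectories differ by time $t$ tends to zero in mean.
\end{lemma}

\begin{proof}
Replacing $\hat\pi_q$ by $\pi_q^*$ whenever it leaves $\Pi_q$ changes the data with vanishing probability. So assume $\hat\pi\in\Pi$.

\emph{Decomposition.} Fix $a\in\A^t$. For each user let $p_q=\hat\pi_q(a_q,X_q(a))$. Let $I_q$ indicate that $U_q$ yields action $a_q$ under $\hat\pi_q(\cdot,X_q(a))$, and put $e_r=(I_r-p_r)\prod_{q<r}I_q$. Telescoping gives
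\[
\one\{A_{1:t}=a\}=\prod_{q\le t}I_q=w^{\hat\pi}_{a,0}+\sum_{r=1}^te_rw^{\hat\pi}_{a,r}.
\]
Let $\GG_{a,0}$ be the empirical process of the $D^{(i)}$. For $r\ge1$ let $\GG_{a,r}v=n^{-1/2}\sum_ie_r^{(i)}v(D^{(i)})$. Then
\begin{equation}\label{eq:decomp}
\sqrt n(\PP_n-\E_{\hat\pi})f=\sum_a\sum_{r=0}^t\GG_{a,r}\big(f_aw^{\hat\pi}_{a,r}\big).
\end{equation}
The same identity holds for $\GG_n^*f$, with all quantities formed from $\pi^*$ and marked by a star.

\emph{Equicontinuity.} Let $\mathcal G_r$ be generated by all $D^{(i)}$, all $U_q^{(i)}$ with $q<r$, and the seed. It determines $\hat\pi_{1:r}$. Given $\mathcal G_r$, the $e_r^{(i)}$ are independent, centered and in $[-1,1]$. Draw independent signs with conditional means $e_r^{(i)}$. Given $\mathcal G_r$ these are Rademacher signs, so Jensen's inequality shows that \eqref{eq:rad} holds with $e_r^{(i)}$ in place of $\epsilon_i$. Thus $\GG_{a,r}$ and $\GG^*_{a,r}$ are asymptotically $L_2$-equicontinuous on $\{f_aw^\pi_{a,r}\}$. For $r=0$ this is the Donsker property. Total boundedness and the bound $\E(\GG^*_{a,r}v)^2\le\E v^2$ now give the assertions about $\GG_n^*$.

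\emph{Replacing the weights.} The weights are bounded by one and $\|w^{\hat\pi}_{a,r}-w^{\pi^*}_{a,r}\|_2\Pto0$. Truncating $F_a$ gives $\|F_a(w^{\hat\pi}_{a,r}-w^{\pi^*}_{a,r})\|_2\Pto0$. By equicontinuity, we may replace $w^{\hat\pi}_{a,r}$ by $w^{\pi^*}_{a,r}$ in \eqref{eq:decomp} at a cost of $o_P(1)$, uniformly in $f$.

\emph{Replacing the multipliers.} Both $|p_q-p_q^*|$ and $\PP(I_q\ne I_q^*\mid\mathcal G_q)$ are at most
\[
2\sum_j|\hat\pi_q-\pi_q^*|(j,X_q(a)).
\]
The average of this bounded quantity over users tends to zero in mean, by the Glivenko--Cantelli property and Condition~\ref{c:pol}. This proves the last assertion of the lemma. It also gives $n^{-1}\sum_i\E(e_r^{(i)}-e_r^{*(i)})^2\to0$. The differences $e_r^{(i)}-e_r^{*(i)}$ are independent and centered given $\mathcal G_r$. Hence, for fixed $v\in L_2$ and $r\ge1$,
\[
\E\big(\GG_{a,r}v-\GG^*_{a,r}v\big)^2
=\frac1n\sum_i\E\big[v(D^{(i)})^2(e_r^{(i)}-e_r^{*(i)})^2\big]\to0,
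\]
by truncating $v$. Equicontinuity and total boundedness make the convergence uniform over $v\in\{f_aw^{\pi^*}_{a,r}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
Apply Lemma~\ref{lem:couple} to each $\phi_t$. By Condition~\ref{c:est},
\[
\sqrt n\,\Phi(\hat\pi,\hat b)=-\sqrt n(\PP_n-\E_{\hat\pi})g(\cdot\,;\hat b)+o_P(1)
=-\GG_n^*g(\cdot\,;b^*)+o_P(1)\Dto\N(0,\Sigma).
\]
Next, $\PP_n|g(\cdot\,;\hat b)-g(\cdot\,;b^*)|^2$ is at most the sum over $a$ of the same average evaluated at $H_T^{(i)}(a)$. It is therefore $o_P(1)$, by the Glivenko--Cantelli property and $L_2$ continuity. By the last assertion of the lemma and truncation, $\PP_ng(\cdot\,;b^*)^{\otimes2}$ differs by $o_P(1)$ from its counterpart in the target experiment. This proves consistency for $\Sigma$.

In (i), Condition~\ref{c:diff} and the display first give $|\hat b-b^*|=O_P(n^{-1/2})$. They then give $\sqrt n(\hat b-b^*)=-J^{-1}\GG_n^*g(\cdot\,;b^*)+o_P(1)$. In (ii), the mean value inequality gives
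\[
\E_{\hat\pi}\psi(\cdot\,;\hat\theta)=\dot\Psi\big(\hat\theta-\theta(\hat\pi)\big)+o_P\big(|\hat\theta-\theta(\hat\pi)|\big),
\]
and the same argument applies to the last block.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contain}]
The hypotheses of \cite{ZJM} provide the following, with all moments taken under $\pi^*$.
\begin{itemize}
\item The Z-estimator $\hat b$ is consistent, and action probabilities are at least $\pi_{\min}>0$.
\item On a compact neighborhood of the target parameter, $\pi_q$ has a Lipschitz coefficient $\dot\pi_q(A_q,S_q)\in L_2$. For the fixed first policy, take $\dot\pi_1=0$.
\item Each local class $\{\phi_t\}$, $t\le T$, is $L_2$-continuous at $\beta_t^*$, has a finite $L_2$ bracketing integral, and has an envelope $F\in L_2$ with $F\dot\pi_q\in L_2$ for $q\le t$. For $t<T$ this follows from their Lipschitz condition on $\phi_t$, and for $t=T$ from their (N3) and (N4).
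\item The policy rows of $\Phi(\pi(\beta),b)$ are differentiable at $b^*$, where $\beta=\beta_{1:T-1}$. The last row $\Psi(\beta,\theta)$ is differentiable there in each argument separately. The diagonal blocks of the derivative are invertible.
\end{itemize}
The law of $H_t(a)$ is at most $\pi_{\min}^{-t}$ times the law of $H_t$ under $\pi^*$. So the moment and bracketing bounds hold for every $a$. Take $\Pi$ to be the local parametric class. Condition~\ref{c:pol} follows from the Lipschitz property.

Put $\dot p=\sum_{q\le t}\dot\pi_q(a_q,S_q(a))$. If $l\le f_a\le u$ and $|\beta-\beta'|\le\delta$, then
\[
lw^{\pi(\beta')}_{a,r}-\delta F_a\dot p\ \le\ f_aw^{\pi(\beta)}_{a,r}\ \le\ uw^{\pi(\beta')}_{a,r}+\delta F_a\dot p.
\]
Combining $\delta$-brackets for $f_a$ with a $\delta$-net for $\beta$ gives brackets of size $O(\delta)$ and adds $O(\log(1/\delta))$ to the entropy. A finite bracketing integral implies the Donsker property \cite[Theorem 19.5]{vdV}, so Condition~\ref{c:est} holds.

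Finally, the Cauchy--Schwarz inequality gives
\[
|\Psi(\beta,\theta)-\Psi(\beta,\theta^*)-\Psi(\beta^*,\theta)+\Psi(\beta^*,\theta^*)|
\le C|\beta-\beta^*|\,\|\psi(\cdot\,;\theta)-\psi(\cdot\,;\theta^*)\|=o(|b-b^*|).
\]
Thus $\Psi$ is jointly differentiable at $b^*$. The full derivative is block lower triangular with invertible diagonal blocks, which gives Condition~\ref{c:diff}.
\end{proof}

\section{Results without a Target Policy}\label{app:pivot}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
For $z\in\R^k$ define
\[
Q_m(z)=\prod_{t<T}q_t\big(m_t\mid b_t(m)+n^{-1/2}(L(m)z)_t,\ m_{<t}\big),\qquad
\bar Q_m=\sup_{|z|\le r}Q_m(z).
\]
The $t$th block row of a Cholesky factor is determined by the leading $t\times t$ blocks of the matrix. So $b_t(m)+n^{-1/2}(L(m)z)_t$ depends on $m$ only through $m_{<t}$. For $|z|\le r$ it lies within $\Lambda r/\sqrt n$ of $b_t(m)$. Integrating in the order $m_{T-1},\dots,m_1$ gives
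\[
\int Q_m(z)\,d\nu(m)=1\quad\text{for every }z,\qquad
\int\bar Q_m\,d\nu(m)\le N(\Lambda r).
\]
Let $\mathcal C$ be a convex subset of the ball $\{|z|\le r\}$. By \eqref{eq:freeze} and the first identity,
\[
\PP(Z\in\mathcal C)-\PP(\xi\in\mathcal C)
=\int\big\{\E(\one_{\mathcal C}Q_m)(Z^m)-\E(\one_{\mathcal C}Q_m)(\xi)\big\}\,d\nu(m).
\]
Since $Q_m$ is log-concave, the sets $\mathcal C\cap\{Q_m>u\}$ are convex. Integrating their indicators over $0<u<\bar Q_m$ bounds the integrand in absolute value by $\varepsilon_n\bar Q_m$. The difference is therefore at most $\varepsilon_nN(\Lambda r)$ in absolute value.

Taking $\mathcal C$ to be the ball gives $\PP(|Z|>r)\le\PP(|\xi|>r)+\varepsilon_nN(\Lambda r)$. Intersecting a general convex set with the ball now proves \eqref{eq:pivot}. Finally, \eqref{eq:freeze} gives $\PP(E_M,|Z|\le r)\le\int\PP(E_m)\bar Q_m\,d\nu(m)$, which proves \eqref{eq:events}.
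\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Theorem~\ref{thm:pivot} gives $Z\Dto\xi$ and $\hat\sigma/\sigma(M)\Pto1$. Moreover,
\[
\sqrt n\big(\hat\theta-\theta(\hat\pi)\big)/\sigma(M)=\ell(M)^\top Z,
\]
where $\ell(M)$ is the last row of $L(M)$ scaled to unit length. Part (i) follows from $|\ell^\top Z|\le|Z|$. In (ii), $\ell(M)$ converges to a constant and Slutsky's theorem applies.

For (iii), define $m^\circ$ recursively by letting $m_t^\circ$ be the cell containing $b_t(m^\circ)$. Define the deterministic number $\Delta_n$ as $\hat\Delta$, with $b_t(m^\circ)$ and $m_t^\circ$ in place of $\hat\beta_t$ and its cell. By passing to subsequences, we may assume that $\Delta_n$ either tends to infinity or is bounded.

If $\Delta_n\to\infty$, then with probability tending to one every $\hat\beta_t^{m^\circ}$ lies in $m_t^\circ$. On that event $M=m^\circ$, by induction on $t$. Hence $\ell(M)^\top Z\Dto\N(0,1)$, and either critical value suffices.

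Suppose $\Delta_n$ is bounded. On the event $\{\hat\Delta>r_n,\ \Lambda|Z|<r_n/2\}$, each $b_t(M)$ lies in $M_t$, at distance at least $r_n/(2\sqrt n)$ from its complement. Induction gives $M=m^\circ$, so $\Delta_n\ge r_n/2$. This is impossible for large $n$. Hence $\PP(\hat\Delta>r_n)\to0$, and part (i) applies.
\end{proof}

\section{Finite-Sample Results}\label{app:tv}

In this appendix $C$ and $c_0$ are positive universal constants, and $\gamma$ is the $\N(0,I_k)$ density.

\begin{lemma}[Local Limit Theorem with Relative Error]\label{lem:llt}
Let $X_1,\dots,X_n\in\R^k$ be i.i.d.\ with mean zero, covariance $\Sigma$ and $|X_i|\le B$. Let $LL^\top=n\Sigma+s^2I$ and $\rho\ge B\|L^{-1}\|_\op$. Let $p$ be the continuous density of $L^{-1}(\sum_iX_i+s\zeta)$, where $\zeta$ is an independent standard normal vector. If $k^{3/2}\rho\le c_0$ and $\kappa\le1/2$, then
\[
\Big|\frac{p(z)}{\gamma(z)}-1\Big|\le C\big\{\rho(|z|^3+k^{3/2})+\kappa\big\}
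\qquad\text{for }|z|\le\rho^{-1/3},
\]
and $\sup_xp(x)\le C(2\pi)^{-k/2}$.
\end{lemma}

\begin{proof}
Put $r=\rho^{-1/3}$ and fix $|z|\le r$. For $u\in\R^k$ let $w=L^{-\top}(z+\mathrm iu)$ and $\varphi(w)=\E e^{w^\top X_1}$. Write $\bar du=(2\pi)^{-k/2}du$. Fourier inversion of $x\mapsto e^{z^\top x}p(x)$ gives
\begin{equation}\label{eq:inv}
\frac{p(z)}{\gamma(z)}=\int\mathcal I(u)\,\bar du,\qquad
\mathcal I(u)=\varphi(w)^n\exp\Big(\frac{s^2}2w^\top w-\frac{|z|^2}2-\mathrm iu^\top z\Big).
\end{equation}
The Gaussian factor makes $\mathcal I$ integrable.

Let $\mathcal U=\{u:B|L^{-\top}u|\le1/32\}$. For small $c_0$ we have $\rho r\le1/32$. Then $\mathcal U$ contains $\{|u|\le r\}$, and $B|w|\le1/16$ on $\mathcal U$. Put $v_2=\E|w^\top X_1|^2\le B^2|w|^2$. On $\mathcal U$, Taylor expansion gives
\[
|\varphi(w)-1-w^\top\Sigma w/2|\le B|w|v_2,\qquad |\varphi(w)-1|\le v_2.
\]
Hence $|\log\varphi(w)-w^\top\Sigma w/2|\le2B|w|v_2$. Also $nv_2\le|L^\top w|^2=|z|^2+|u|^2$. It follows that on $\mathcal U$,
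\begin{equation}\label{eq:R}
\mathcal I(u)=e^{-|u|^2/2+R(u)},\qquad |R(u)|\le2B|w|\,(|z|^2+|u|^2).
\end{equation}

\emph{The region $|u|\le r$.} Here $|R|\le2\rho(|z|^2+|u|^2)^{3/2}\le6$. So $|e^R-1|\le C\rho(|z|^3+|u|^3)$, and
\[
\int_{|u|\le r}\big|\mathcal I(u)-e^{-|u|^2/2}\big|\,\bar du\le C\rho(|z|^3+k^{3/2}).
\]

\emph{The rest of $\mathcal U$.} Here \eqref{eq:R} gives $|R|\le|u|^2/4$. The integral of $|\mathcal I|$ over this region and the Gaussian mass outside $\{|u|\le r\}$ are each at most
\[
\int_{|u|>r}e^{-|u|^2/4}\,\bar du\le2^ke^{-r^2/8}\le e^{-r^2/16}\le C\rho,
\]
because $r^2\ge c_0^{-2/3}k$. The two regions together also give $\int_{\mathcal U}|\mathcal I|\,\bar du\le C$.

\emph{The complement of $\mathcal U$.} Put $x=L^{-\top}z$, $v=L^{-\top}u$ and $\varphi_x(v)=\varphi(x+\mathrm iv)/\varphi(x)$. This is the characteristic function of a tilted law supported in the ball of radius $B$. As a function of $v$, $|\mathcal I|$ is proportional to $|\varphi_x(v)|^ne^{-s^2|v|^2/2}$.

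The function $f=|\varphi_x|^{2\lfloor n/2\rfloor}$ is nonnegative and is the characteristic function of a random vector $V$. For $a>0$,
\[
\int f(v)e^{-a|v|^2/2}\,dv=(2\pi/a)^{k/2}\,\E e^{-|V|^2/(2a)}.
\]
So the integral at $a=s^2/2$ is at most $2^{k/2}$ times the integral at $a=s^2$. Let $I_{\rm in}$ and $I_{\rm out}$ be the integrals of $f(v)e^{-s^2|v|^2/2}$ over $B|v|\le1/32$ and over its complement. Then
\[
I_{\rm out}\le e^{-s^2/(4096B^2)}\int f(v)e^{-s^2|v|^2/4}\,dv\le\kappa(I_{\rm in}+I_{\rm out}),
\]
so $I_{\rm out}\le2\kappa I_{\rm in}$. Everywhere $|\varphi_x|^n\le f$. On the inner region $|\varphi_x|\ge\cos(1/32)\ge1/2$, so $f\le2|\varphi_x|^n$ there. Consequently
\[
\int_{\mathcal U^c}|\mathcal I|\,\bar du\le4\kappa\int_{\mathcal U}|\mathcal I|\,\bar du\le C\kappa.
\]

Adding the three regions in \eqref{eq:inv} proves the first claim. At $z=0$, $\mathcal I$ is the characteristic function of $p$ and $\int|\mathcal I|\,\bar du\le C$. Fourier inversion then gives the second claim.
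\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
For the first bound we may assume $k^{3/2}\rho\le c_0$ and $\kappa\le1/2$, since otherwise it is trivial for large $C$. Let $p_m$ be the continuous density of the perturbed sum in the frozen experiment, and let $\gamma_m$ be the $\N(n\mu(m),K(m))$ density. Applying \eqref{eq:freeze} to the $T$ Gaussian kernels shows that $M$ has density $m\mapsto p_m(m)$.

Put $z(m)=L(m)^{-1}(m-n\mu(m))$. The $t$th blocks of rows of $\mu(m)$ and $L(m)$ depend only on $m_{<t}$. So the equation
\[
M^\circ=n\mu(M^\circ)+L(M^\circ)\xi
\]
defines $M^\circ$ one block at a time, and $z(M^\circ)=\xi$. Multiplying the conditional densities of the blocks shows that $M^\circ$ has density $\gamma(z(m))/\det L(m)=\gamma_m(m)$. Apply Lemma~\ref{lem:llt} to each frozen experiment at the point $z(m)$:
\begin{align*}
d_{\rm TV}(Z,\xi)&\le\int\big(\gamma_m(m)-p_m(m)\big)_+\,dm\\
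&\le\PP(|\xi|>\rho^{-1/3})+C\big\{\rho(\E|\xi|^3+k^{3/2})+\kappa\big\}
\le C(k^{3/2}\rho+\kappa).
\end{align*}
The last step uses Markov's inequality and $\E|\xi|^3\le3k^{3/2}$.

For the second bound we may assume that $k^{3/2}B/s$ is smaller than a suitable constant. Then $\kappa\le\exp\{-s^2/(8192B^2)\}\le CB/s$, and $\rho\le B/s$ always holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grow}]
By the end of the preceding proof, $k^{3/2}\rho+\kappa\to0$. In the frozen experiment put $y_i^m=L(m)^{-1}(h^{(i)}-\mu(m))$. Then $|y_i^m|\le\rho$ and $n\E(y_i^m)^{\otimes2}\preceq I$. With all terms evaluated at $m=M$ after expectations are taken,
\begin{equation}\label{eq:Khat}
L^{-1}\hat KL^{-\top}-I=\sum_i\big\{(y_i^m)^{\otimes2}-\E(y_i^m)^{\otimes2}\big\}
-\frac1n\Big(\sum_iy_i^m\Big)^{\otimes2}.
\end{equation}
Since $|\sum_iy_i^M|\le|Z|+|\zeta|=O_P(\sqrt k)$, the last term is $O_P(k/n)$.

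Split the users into two halves, each of size at least $n/3$. For one half, let $E_m$ be the event that its contribution to the first sum has operator norm above $x\le1$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} bounds such a tail by $2k\exp\{-x^2/(2v+2Rx/3)\}$, when the independent centered summands have norm at most $R$ and the sum of their expected squares has norm at most $v$. Here we may take $R=v=\rho^2$, so $\PP(E_m)\le2ke^{-x^2/(3\rho^2)}$.

The sum over the other half plus $s\zeta$ is independent of $E_m$ and has covariance at least $K(m)/3$. By Lemma~\ref{lem:llt}, its density is at most $C3^{k/2}(2\pi)^{-k/2}/\det L(m)$. If $|z(m)|\le r$, this is at most $C3^{k/2}e^{r^2/2}\gamma_m(m)$. Integrating out that half in \eqref{eq:freeze} gives
\[
\PP(E_M,\ |Z|\le r)\le Ck\,3^{k/2}\exp\Big(\frac{r^2}2-\frac{x^2}{3\rho^2}\Big).
\]
Take $r=A\sqrt k$ and $x=A'\rho\sqrt k$, with first $A$ and then $A'$ large. The same argument applies to the other half. So \eqref{eq:Khat} has norm $O_P(\rho\sqrt k+k/n)=o_P(1/k)$.

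The quadratic form is therefore $|Z|^2+o_P(1)$. The first claim follows from Theorem~\ref{thm:tv}, because the $\chi_k^2$ distribution functions, $k\ge1$, are uniformly equicontinuous. For the second claim, $\mu_T(m)=0$, and the Wald form of a subvector never exceeds that of the full vector.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $\pi(\tau)$ denote the policies \eqref{eq:ts} with $\Gamma_t=0$ and parameters $\tau=\tau_{2:T}$.

\emph{Complexity.} Indicators of half-spaces form a Donsker class. Closed convex hulls, sums and products of uniformly bounded Donsker classes are Donsker \cite[Section 2.10]{VW}. The policies \eqref{eq:ts} are affine functions of averages of such indicators. This gives the required Donsker properties. It also shows that the entries of $g(\cdot\,;b)S_t^\top\omega_\delta(\tau_t^\top S_t)$ form an admissible class, for $b$ near $b^*$ and all $\tau_t,\delta$.

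\emph{Consistency.} Since states are bounded,
\begin{equation}\label{eq:slab}
|\pi_t(\tau)-\pi_t^*|\le\one\big\{|\tau_t^{*\top}S_t|\le C|\tau_t-\tau_t^*|\big\}.
\end{equation}
By (E2) and (E3), the right side has mean $O(|\tau_t-\tau_t^*|)$ along each action sequence. Averaging over $\xi_t$ bounds the $L_1$ distance from $\hat\pi_t$ to $\pi_t^*$ by $C(|\hat\tau_t-\tau_t^*|+\|\Gamma_t\|_\op)$. If the policies converge through time $t$, Lemma~\ref{lem:couple} shows that the coefficients of the affine equation for $\hat\beta_t$ converge. Then $\hat\beta_t\Pto\beta_t^*$ by (E1), and so $\hat\pi_{t+1}$ converges. Induction gives Conditions~\ref{c:pol} and~\ref{c:est}.

\emph{Differentiability.} Treat $\tau$ and $b$ as separate arguments, and let $d=|\tau-\tau^*|+|b-b^*|$. Expand the products in $\Phi(\pi(\tau),b)$ in the differences $\pi_t(\tau)-\pi_t^*$. By \eqref{eq:slab} and the bounded joint densities, terms with two or more differences are $O(d^2)$. Replacing $b$ by $b^*$ in a term with one difference also costs $O(d^2)$. The remaining term for time $t$ is
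\[
(1-2p_0)\int(f_{t,1}-f_{t,0})(v)\big[\one\{\tau_t^\top(1,v)>0\}-\one\{\tau_t^{*\top}(1,v)>0\}\big]\,dv.
\]
Integrate first along the normal to $\mathcal B_t$ through $v_0\in\mathcal B_t$. The bracket is supported on an interval ending at $v_0$, of signed length $(\tau_t-\tau_t^*)^\top(1,v_0)/|\tilde\tau_t^*|+O(d^2)$. By (E3) and dominated convergence,
\[
\Phi(\pi(\tau),b)=J_0(b-b^*)+\sum_tV_t(\tau_t-\tau_t^*)+o(d).
\]
For $b$ near $b^*$, the remainder is also at most $Cd$ for all $\tau$, by \eqref{eq:slab}.

Since $\Phi$ is linear in each $\pi_t$, $\Phi(\hat\pi,\hat b)$ is the average of $\Phi(\pi(\tau),\hat b)$ over $\tau_t=\hat\tau_t+\Gamma_t\xi_t$, with independent $\xi_t$. The terms $V_t\Gamma_t\xi_t$ average to zero. The remainder averages to $o_P(|\hat b-b^*|+n^{-1/2})$, by dominated convergence. The rows of $V_t$ belonging to $\phi_r$ vanish for $r<t$. So $J$ is block lower triangular with the same diagonal as $J_0$, and Condition~\ref{c:diff} holds.

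\emph{Estimation.} Theorem~\ref{thm:target} gives $\hat b-b^*=O_P(n^{-1/2})$. In $\delta\hat V_t$, replacing $\PP_n$ by $\E_{\hat\pi}$ costs $O_P(n^{-1/2})$, by Lemma~\ref{lem:couple}. Replacing $(\hat\pi,\hat b,\hat\tau_t)$ by its limit has the same cost, uniformly in $\delta$, by boundedness and (E2). Thus
\[
\hat V_t=\delta^{-1}\E_{\pi^*}\big[g(H_T;b^*)S_t^\top\omega_\delta(\tau_t^{*\top}S_t)\big]+o_P(1).
\]
The expectation integrates $(1-p_0)f_{t,1}+p_0f_{t,0}$ against $(1,v)^\top$ over the positive slab, and subtracts the corresponding integral of $p_0f_{t,1}+(1-p_0)f_{t,0}$ over the negative slab. Both slabs have width $\delta/|\tilde\tau_t^*|$. By (E3), the limit is $V_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Give each user independent Rademacher variables $e,y,y'$. Let $Y_1=(e,y)$ and $h_1=e+y/\sqrt n$. Let $h_2=Y_2$, which equals $y$ if $A_2=1$ and $y'$ if $A_2=0$. Then $\mu(m)=0$, $|h|\le3$, and $\Sigma(m)\to I_2$ uniformly. The algorithm gives everyone action $1$ if $\cos(\pi(M_1-n))<0$, and action $0$ otherwise.

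Because $\sum_ie_i-n$ is even, this cosine equals $\cos(\pi(n^{-1/2}\sum_iy_i+s\zeta_1))$. Hence
\[
Z\Dto\big(G_0,\ G\one_E+G'\one_{E^c}\big),\qquad E=\{\cos(\pi(G+s\zeta_1))<0\},
\]
where $G_0,G,G',\zeta_1$ are independent standard normal variables. We have the Fourier series
\[
\one\{\cos\pi x<0\}=\frac12-\frac2\pi\sum_{j=1,3,\dots}\frac{(-1)^{(j-1)/2}}{j}\cos(j\pi x),
\]
whose partial sums are uniformly bounded. Also $\E[(G^2-1)\cos(u(G+s\zeta_1))]=-u^2e^{-u^2(1+s^2)/2}$. So the limit of $|Z|^2$ has mean
\[
2+\E[(G^2-1)\one_E]=2+2\pi\sum_{j=1,3,\dots}(-1)^{(j-1)/2}\,j\,e^{-j^2\pi^2(1+s^2)/2}>2.
\]
The inequality holds because the series alternates and its terms strictly decrease in size. The limit is therefore not $\chi_2^2$.

(ii) Let $Y_1\sim\N(0,I_{k-1})$, and let the actions index finitely many unit vectors $u_j$. Under action $j$ let $Y_2=u_j^\top Y_1+\delta e$, where $e$ is an independent standard normal variable and $\delta>0$. Let $\hat\beta_1$ and $\hat\theta$ be the sample means of $Y_1$ and $Y_2$. Give everyone the first action that maximizes $u_j^\top\hat\beta_1$.

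The cells are convex, $\varepsilon_n=0$, the sample variance is consistent, and $\theta(\pi)=0$ for every policy the algorithm can use. With $\xi'\sim\N(0,I_{k-1})$ independent of $G\sim\N(0,1)$,
\[
\frac{\sqrt n\,\hat\theta}{\hat\sigma}\Dto\frac{\max_ju_j^\top\xi'+\delta G}{\sqrt{1+\delta^2}}.
\]
As $\delta\to0$ and the $u_j$ become dense in the sphere, this limit tends to $|\xi'|$. Since $\PP(|\xi'|\le c)<1-\alpha$, some finite action set and some $\delta>0$ give coverage below $1-\alpha$. A similar construction gives the lower bound in \cite{WLF}.
\end{proof}

\end{document}
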